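\documentclass[11pt,notitlepage]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A Speed Limit for Accelerated Methods\\ in Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Euler-Lagrange curve of the Bregman Lagrangian minimizes a convex function at any prescribed rate, because it can be traveled at any speed. We determine how much of this speed an algorithm can realize. Consider convex functions on $\ell_q^d$, $2\le q<\infty$, with a minimizer in a given ball and an \emph{arbitrary} sequence of bounds, finite or infinite, on the Lipschitz constants of their derivatives. We give an explicit formula for the dimension-free number of local oracle queries needed to minimize such functions, up to constants that depend only on $q$. The upper bound is attained by a discretization of the Bregman-Lagrangian flow. The lower bound holds for randomized and parallel algorithms with bounded queries. The formula yields a necessary and sufficient condition for a regular time dilation to have a rate-matching discretization. In the Euclidean case, without uniform convexity, exponential convergence is possible on a Gevrey class of order $s$ exactly when $s\le 3/2$. The formula also gives the dependence of higher-order complexity on the order, and shows that the optimal rate for a ball optimization oracle is superlinear.
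\end{abstract}

\section{Introduction}

Accelerated methods have a simple description in continuous time. Su, Boyd and Cand\`es~\cite{SBC} identified the differential equation behind Nesterov's method~\cite{Nesterov83}, and Krichene et al.~\cite{Krichene} found its non-Euclidean version. Wibisono, Wilson and Jordan~\cite{WWJ} then showed that these equations belong to a family generated by one functional, the \emph{Bregman Lagrangian}. For every increasing schedule $\beta_t$, the family contains a flow that minimizes convex functions at the rate $O(e^{-\beta_t})$, and these flows all trace the same curve.

Continuous time therefore places no limit on the rate of convergence. A limit appears only when the flow is turned into an algorithm. In~\cite{WWJ}, the flows with polynomial rates are discretized under a higher-order smoothness assumption, while the flows with exponential rates are left without a discrete counterpart. The authors ask which general assumptions allow a rate to survive discretization, and whether an exponential rate requires a uniformly convex objective.

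Much has since been learned, one smoothness class at a time. If the $p$-th derivative is Lipschitz in the Euclidean norm, the optimal rate is $k^{-(3p+1)/2}$, up to constants that depend on $p$. The upper bound was proved up to logarithms in~\cite{MS,Gasnikov} and without them in~\cite{Carmon22,KG}. The lower bound was proved for deterministic methods in~\cite{ASS}, and up to logarithms for randomized methods in~\cite{Garg}. For $\ell_q$ norms, the first-order case is treated in~\cite{NY,GN,AGJ}, and nearly matching higher-order bounds are given in~\cite{Adil,CGM}. For an oracle that minimizes the objective over a ball of radius $r_0$, the known bounds are $O((R/r_0)^{2/3}\log(1/\epsilon))$ and $\tilde\Omega((R/r_0)^{2/3})$ queries, where $R$ is the distance to a minimizer~\cite{Carmon20,Carmon22}. These results do not say which rates beyond the polynomial ones are attainable. In that range, the dependence on $p$ and on $\log(1/\epsilon)$ is what determines the rate.

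In this paper we treat all orders of smoothness at once. Suppose that $\nabla^p f$ is $L_p$-Lipschitz in the $\ell_q$ norm for each $p\ge0$, where $L_0,L_1,\dots$ is any sequence in $(0,\infty]$. We show that the complexity depends on this sequence through one function $r(\eta)$, which we call the \emph{reach}. It measures the distance over which one query determines the gradient to within $\eta$. For a local oracle and $\eta<L_0$, it is the Denjoy-Carleman sum
\[
r(\eta)=\sum_{n\ge1}\ \sup_{p\ge n}\Big(\frac{\eta}{L_p}\Big)^{1/p}.
\]
Our main result, Theorem~\ref{Thm:Main}, expresses the dimension-free oracle complexity in terms of $r$, with constants that depend only on $q\in[2,\infty)$. It implies a speed limit for the Bregman-Lagrangian flow. Under a mild regularity condition on the schedule, the rate $e^{-\beta_t}$ can be attained with $O(t)$ queries if and only if
\[
\min\{1,\dot\beta_t\}=O\Big(t^{1/q}\,r\big(t^{1/q}e^{-\beta_t}\big)\Big).
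\]
When this condition holds, a discretization of the flow attains the rate. When it fails, no algorithm in our oracle model does.

Some consequences are already unexpected in the Euclidean case. On the Gevrey class $L_p=(p!)^s$ with $s>1$, the optimal error after $k$ queries is
\[
\exp\big(-\Theta(k^{\frac{3}{2s}})\big)\ \text{ if } s\ge\tfrac32,
\qquad\qquad
\exp\big(-\Theta(k^{\frac{1}{2s-2}})\big)\ \text{ if } s\le\tfrac32 .
\]
Thus smoothness alone can give exponential convergence, and $s=3/2$ is the exact threshold. For the ball oracle on Lipschitz functions, the complexity at high accuracy is of order $((R/r_0)\log(1/\epsilon))^{2/3}$, until it saturates at $(R/r_0)^2$. This improves both of the bounds quoted above.

Our algorithm is built from known steps. The trust region in the mirror variable, with a damped update when the constraint is active, is due to Carmon et al.~\cite{Carmon22,Carmon24}, and the extragradient correction comes from~\cite{Nemirovski04,MS}. We add a rule for advancing the clock that shares one energy budget among all scales of accuracy, and polynomial models that see as far as the reach allows. The analysis of these models adapts Bang's proof of the Denjoy-Carleman theorem~\cite{Bang}. The lower bound starts from Nemirovski's maximum of shifted linear functions~\cite{NY,Nemirovski94}. Its main new ingredient is a smoothing of such a maximum, at many scales simultaneously, that controls all derivatives with no loss in the number of pieces.

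Section~\ref{Sec:Limit} states the complexity formula and the speed limit. Section~\ref{Sec:Match} presents the algorithm and the hard functions. Section~\ref{Sec:Examples} evaluates the formula on particular classes, and Section~\ref{Sec:Discussion} discusses its limitations. The longer proofs are in Appendix~\ref{App}.

\subsection{Problem setting}

Fix $2\le q<\infty$, and let $\|\cdot\|$ be the $\ell_q$ norm on $\R^d$, with dual norm $\|\cdot\|_*$. Higher derivatives are measured in the induced multilinear norm. Fix $R>0$ and a sequence $L=(L_p)_{p\ge0}$ in $(0,\infty]$. The class $\F_d(L,R)$ consists of the continuously differentiable convex functions $f\colon\R^d\to\R$ such that
\begin{itemize}
\item $f$ has a minimizer $x^*$ with $\|x^*\|\le R$;
\item whenever $L_p<\infty$, the derivative $\nabla^pf$ exists and is $L_p$-Lipschitz, where $\nabla^0f=f$.
\end{itemize}
We assume no regularity of the sequence $L$, and no strong or uniform convexity of $f$.

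Fix also $r_0\ge0$. A \emph{query} at $x$ returns $f$ on an arbitrarily small neighborhood of the closed ball $B(x,r_0)$. The main case is $r_0=0$. This is the most informative local oracle~\cite{NY}, and it supplies every derivative of $f$ at $x$. The case $r_0>0$ covers ball oracles.

The \emph{complexity} $\N(\epsilon)$ is the least $N$ with the following property. In every dimension $d$ there is a randomized algorithm which, for each $f\in\F_d(L,R)$, makes at most $N$ queries and with probability at least $1/2$ returns $y$ with $f(y)-f(x^*)\le\epsilon$. The queries and the output must lie in $B(0,4R)$. The algorithm knows $L,R,r_0$ and $\epsilon$, and only queries are counted.

We write $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ for the Bregman divergence of $h$, and $a\asymp b$ when $a/b$ is bounded above and below by positive constants. We use the conventions $1/0=\infty$ and $1/\infty=0$.

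\section{The speed limit}
\label{Sec:Limit}

With equality in the ideal scaling conditions of~\cite{WWJ}, the Bregman Lagrangian of an increasing schedule $\beta$ is
\[
\mathcal L(X,V,t)=\dot\beta_te^{\beta_t}\Big(D_h\big(X+V/\dot\beta_t,\,X\big)-e^{\beta_t}f(X)\Big).
\]
In terms of $A_t=e^{\beta_t}$ and $Z_t=X_t+\dot X_t/\dot\beta_t$, its Euler-Lagrange equation reads
\begin{equation}\label{Eq:Flow}
\frac{d}{dt}(A_tX_t)=\dot A_tZ_t,\qquad \frac{d}{dt}\nabla h(Z_t)=-\dot A_t\nabla f(X_t).
\end{equation}
The energy $A_t(f(X_t)-f(x^*))+D_h(x^*,Z_t)$ is nonincreasing, which gives the rate $O(e^{-\beta_t})$~\cite[Theorem~2.1]{WWJ}. We regard $A_t$ as a clock, and ask how far one query can advance it.

\subsection{A formula for the complexity}

For $\eta>0$, define the \emph{reach}
\begin{equation}\label{Eq:Reach}
r(\eta)=
\begin{cases}
\displaystyle r_0+\sum_{n\ge1}\ \sup_{p\ge n}\Big(\frac{\eta}{L_p}\Big)^{1/p}&\text{if }\eta<L_0,\\[2mm]
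\infty&\text{if }\eta\ge L_0.
\end{cases}
\end{equation}
This is a nondecreasing function with values in $[0,\infty]$. For $\epsilon,\rho>0$, let
\begin{equation}\label{Eq:Lambda}
T_\epsilon(\rho)=\sum_{j\ge0}\left\lfloor\frac{\rho}{r(2^j\epsilon/\rho)}\right\rfloor,
\qquad\quad
\Lambda(\epsilon)=\inf_{\rho>0}\left\{\Big(\frac R\rho\Big)^q+T_\epsilon(\rho)\right\}.
\end{equation}
The terms of $T_\epsilon(\rho)$ are nonincreasing in $j$ and nondecreasing in $\rho$.

\begin{theorem}\label{Thm:Main}
For every $q\in[2,\infty)$ there is a constant $c_q>0$ such that, for all $L$, $R$, $r_0$ and $\epsilon>0$,
\[
\lfloor c_q\Lambda(\epsilon)\rfloor\ \le\ \N(\epsilon)\ \le\ 4\cdot18^q\,(\Lambda(\epsilon)+1).
\]
The upper bound is attained by a deterministic discretization of~\eqref{Eq:Flow}, which for $r_0=0$ uses finitely many derivatives at each query point.
\end{theorem}

The proof combines the results of Section~\ref{Sec:Match} and is given in Appendix~\ref{App:Main}.

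The two terms in $\Lambda$ have a mechanical meaning. We allow the mirror variable $Z$ to move a distance of about $\rho$ per step. A step that uses this allowance consumes energy of order $\rho^q$, and the initial energy $R^q$ pays for $(R/\rho)^q$ such steps. The other steps advance the clock. A displacement $\rho$ of $Z$ moves $X$ by about $\dot\beta\rho$ in one step, and this must be within the reach. Doubling the clock therefore takes about $\rho/r$ steps, and $T_\epsilon(\rho)$ adds these counts over all scales. Scales at which the reach exceeds $\rho$ cost nothing.

As a check, take $q=2$ and $r_0=0$. If only $L_0$ is finite, then $T_\epsilon(\rho)$ is zero for $\rho\le\epsilon/L_0$ and infinite otherwise, so $\Lambda=(L_0R/\epsilon)^2$. If only $L_1$ is finite, then $r(\eta)=\eta/L_1$, and $1+\Lambda\asymp1+\sqrt{L_1R^2/\epsilon}$. These are the classical complexities~\cite{NY,Nesterov83}.

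\subsection{Attainable time dilations}

We call a schedule $\beta$ \emph{regular} if it is continuously differentiable and there is a constant $D\ge1$ such that, for all large $t$,
\begin{equation}\label{Eq:Regular}
t\dot\beta_t\ge1\qquad\text{and}\qquad \dot\beta_s\le D\dot\beta_t\quad\text{for }t/2\le s\le2t.
\end{equation}
Examples are $a\log t$ with $a\ge1$, and $t^a$ with $a>0$. We call $\beta$ \emph{attainable} if $\N(e^{-\beta_t})=O(t)$ as $t\to\infty$. Equivalently, there is a time step $\delta>0$ such that $k$ queries give error $e^{-\beta_{\delta k}}$ for all large $k$. This is the sense in which discrete and continuous rates are matched in~\cite{WWJ}.

\begin{theorem}\label{Thm:Limit}
Fix $q,L,R,r_0$. A regular schedule $\beta$ is attainable if and only if
\begin{equation}\label{Eq:Limit}
\min\{1,\dot\beta_t\}=O\Big(t^{1/q}\,r\big(t^{1/q}e^{-\beta_t}\big)\Big)\qquad\text{as }t\to\infty.
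\end{equation}
In particular, $\N(\epsilon)=O(\log(1/\epsilon))$ as $\epsilon\to0$ if and only if
\begin{equation}\label{Eq:Exp}
\liminf_{\eta\to0}\ r(\eta)\,\big(\log(1/\eta)\big)^{1/q}>0 .
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{App:Limit}. For example, if $q=2$, $r_0=0$, and only $L_p$ is finite for some $p\ge1$, then~\eqref{Eq:Limit} says that the rate $t^{-a}$ is attainable exactly when $a\le(3p+1)/2$.

\section{Matching upper and lower bounds}
\label{Sec:Match}

\subsection{A discretization with a variable clock}
\label{Sec:Alg}

In this subsection the norm is arbitrary, and $h$ is a continuously differentiable function with
\begin{equation}\label{Eq:UC}
D_h(y,x)\ge\tfrac1q\|y-x\|^q .
\end{equation}
An \emph{$\eta$-model} of $f$ on a ball is a function $m$, continuously differentiable near the ball, such that $\|\nabla m-\nabla f\|_*\le\eta$ on the ball. It need not be convex.

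The algorithm has parameters $\rho,\eta_0>0$ and nonnegative integers $n_0,n_1,\dots$ with finite sum. Put
\[
\eta_j=2^j\eta_0,\qquad \theta_j=\frac1{n_j+1},\qquad b_j=\frac{\rho^{q-1}}{4q\,\eta_j}.
\]
We assume that, for each $j$, a query at $x$ yields an $\eta_j$-model on $B(x,\theta_j\rho)$.

Start from $y_0=z_0$ and $A_0=0$. The \emph{level} of iteration $k$ is the least $j$ with $A_k\ge n_jb_j$. With this $j$, query $x_k=(1-\theta_j)y_k+\theta_jz_k$ to obtain a model $m_k$, and choose
\begin{equation}\label{Eq:TR}
u_k\in\arg\min_u\left\{\frac{b_j}{\theta_j}\,m_k\big((1-\theta_j)y_k+\theta_ju\big)+D_h(u,z_k)\ :\ D_h(u,z_k)\le\frac{\rho^q}q\right\}.
\end{equation}
By~\eqref{Eq:UC}, this uses the model only on $B(x_k,\theta_j\rho)$. Let $w_k=(1-\theta_j)y_k+\theta_ju_k$. The constraint has a nonzero gradient on its boundary, so it has a Lagrange multiplier $\nu\ge0$. With $a_k=b_j/(1+\nu)$, the optimality condition is
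\begin{equation}\label{Eq:KKT}
\nabla h(u_k)=\nabla h(z_k)-a_k\nabla m_k(w_k).
\end{equation}
We call the step \emph{full} if $a_k=b_j$. Otherwise it is \emph{short}, and $D_h(u_k,z_k)=\rho^q/q$. Finally, query $w_k$ and set
\begin{subequations}\label{Eq:Alg}
\begin{align}
A_{k+1}&=A_k+a_k,\\
A_{k+1}y_{k+1}&=A_ky_k+a_ku_k,\\
\nabla h(z_{k+1})&=\nabla h(z_k)-a_k\nabla f(w_k).
\end{align}
\end{subequations}
These are the equations~\eqref{Eq:Flow} with increment $a_k$. Each iteration makes two queries, and there are no restarts.

\begin{theorem}\label{Thm:Alg}
Let $f$ be convex and continuously differentiable, with a minimizer $x^*$. Suppose $h$ and the models are as above. If $K\ge\max\{1,\ 4qD_h(x^*,z_0)/\rho^q,\ 8\sum_jn_j\}$, then
\[
f(y_K)-f(x^*)\le8\rho\eta_0,\qquad\text{and}\qquad\|z_k-x^*\|^q\le K\rho^q/2\quad\text{for }k\le K.
\]
\end{theorem}

\begin{proof}
Let $\E_k=A_k(f(y_k)-f(x^*))+D_h(x^*,z_k)$. Consider an iteration at level $j$, and write $\theta=\theta_j$ and $g=\nabla f(w_k)$. Since $A_k\ge n_ja_k$, the number $\lambda=a_k/(\theta A_{k+1})$ is at most one, and $y_{k+1}=(1-\lambda)y_k+\lambda w_k$. Using convexity twice,
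\begin{align}
A_{k+1}(f(y_{k+1})-f(x^*))-A_k(f(y_k)-f(x^*))
&\le\frac{a_k}\theta\big(f(w_k)-(1-\theta)f(y_k)-\theta f(x^*)\big)\notag\\
&\le a_k\langle g,u_k-x^*\rangle.\label{Eq:Couple}
\end{align}
The three-point identity, applied to~\eqref{Eq:Alg} and~\eqref{Eq:KKT}, gives
\begin{align*}
a_k\langle g,z_{k+1}-x^*\rangle&=D_h(x^*,z_k)-D_h(x^*,z_{k+1})-D_h(z_{k+1},z_k),\\
a_k\langle\nabla m_k(w_k),u_k-z_{k+1}\rangle&=D_h(z_{k+1},z_k)-D_h(z_{k+1},u_k)-D_h(u_k,z_k).
\end{align*}
Let $\tau=\|u_k-z_{k+1}\|$. Adding these identities and using $\|g-\nabla m_k(w_k)\|_*\le\eta_j$, we obtain
\[
\E_{k+1}-\E_k+D_h(u_k,z_k)\ \le\ a_k\eta_j\tau-\frac{\tau^q}q\ \le\ \frac{\rho^{q-1}\tau}{4q}-\frac{\tau^q}q\ \le\ \frac{\rho^q}{4q}.
\]
The last inequality follows by separating the cases $\tau\le\rho$ and $\tau>\rho$. Since $\E_0\le K\rho^q/(4q)$, for $k\le K$ we have
\[
\E_k+\sum_{i<k}D_h(u_i,z_i)\le\frac{K\rho^q}{2q}.
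\]
This bounds $\|z_k-x^*\|$, and shows that at most $K/2$ steps are short.

A step at level $j+1$ occurs only while $A_k<n_jb_j=2n_jb_{j+1}$, so at most $2n_j$ such steps are full. Hence at most $K/4$ full steps have a positive level, and at least $K/4$ steps are full at level zero. Therefore $A_K\ge Kb_0/4$, and $f(y_K)-f(x^*)\le\E_K/A_K\le8\rho\eta_0$.
\end{proof}

\subsection{Polynomial models}

It remains to construct models whose radius is comparable to the reach. When a single $L_p$ is finite, the Taylor polynomial does this. In general many orders contribute to the sum~\eqref{Eq:Reach}, and we collect their contributions by reweighting the Taylor coefficients. The proof is in Appendix~\ref{App:Model}.

\begin{lemma}\label{Lem:Model}
Let $\eta>0$ and $0<s<e^{-2}\sum_{n\ge1}\sup_{p\ge n}(\eta/L_p)^{1/p}$. There are an order $\bar p$ with $L_{\bar p}<\infty$ and numbers $c_1,\dots,c_{\bar p}$, depending only on $L,\eta,s$, such that for every $f\in\F_d(L,R)$ and every $x$, the polynomial
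\[
m(y)=\sum_{n=1}^{\bar p}\frac{c_n}{n!}\,\nabla^nf(x)(y-x)^n
\]
is an $\eta$-model of $f$ on $B(x,s)$.
\end{lemma}

It follows that one query yields an $\eta$-model on $B(x,s)$ whenever $s<r(\eta)/9$. Indeed, if $\eta\ge L_0$ we take $m=0$, and if $s<r_0$ we take $m=f$. Otherwise the sum in~\eqref{Eq:Reach} exceeds $8s>e^2s$, and the lemma applies.

\subsection{Hard functions}

The next result shows that the steps counted by $T_\epsilon(\rho)$ cannot be avoided, even if many queries are made in parallel.

\begin{theorem}\label{Thm:Lower}
There is a constant $\Gamma$, depending only on $q$, with the following property. Let $N\ge1$ be an integer and $\rho>0$, and suppose that $T_\epsilon(\rho)\ge2N$ and $R\ge2\Gamma\rho N^{1/q}$. Fix any $\bar R>0$, and let $d$ be sufficiently large. Consider a randomized algorithm that makes $N-1$ rounds of at most $e^{\sqrt d}$ queries each, with its queries and output $y$ in $B(0,\bar R)$. Then for some infinitely differentiable $f\in\F_d(L,R)$, we have $f(y)-f(x^*)>\epsilon$ with probability at least $9/10$.
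\end{theorem}

The proof is in Appendix~\ref{App:Lower}. Up to a hidden linear map, the hard function is
\begin{equation}\label{Eq:Hard}
F(x)=\mathbb E\max\Big\{0,\ \max_{1\le i\le N}g_i(\omega_i-x_i+\xi_i)\Big\},\qquad x\in\R^N .
\end{equation}
The slopes $g_i$ run through the scales $2^j\epsilon/\rho$, and the $\xi_i$ are independent bounded random variables whose sizes are set by the reach. The offsets $\omega_i$ are staggered so that each piece hides all later ones.

The difficulty is to bound every derivative of $F$ at points where many pieces are nearly tied. A softmax would lose powers of $\log N$, and would not hide the later pieces exactly. We instead write $F$ as an integral of a product of distribution functions. When many pieces are tied, many factors vary, but the product itself is small. Lemma~\ref{Lem:Product} shows that these two effects compensate each other at every order.

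\section{Consequences for particular classes}
\label{Sec:Examples}

We now evaluate the formula in three cases. The computations are in Appendix~\ref{App:Examples}.

\paragraph{Infinitely smooth functions.}
If the series in~\eqref{Eq:Reach} diverges, then $\Lambda=0$ and a bounded number of queries suffices for any accuracy. This is the quasi-analytic case of the Denjoy-Carleman theorem~\cite[Section~1.3]{Hormander}. The Gevrey classes lie between this case and finite smoothness.

\begin{corollary}\label{Cor:Gevrey}
Let $r_0=0$ and $L_p=GH^p(p!)^s$ for all $p\ge0$, where $G,H>0$ and $s>1$. As $\epsilon\to0$, with constants depending on $q,s,G,H,R$,
\[
\N(\epsilon)\asymp\big(\log(1/\epsilon)\big)^{\min\left\{\frac{qs}{q+1},\ q(s-1)\right\}} .
\]
In particular, exponential convergence is possible if and only if $s\le1+1/q$.
\end{corollary}

The same threshold has a second meaning. For $s\le1+1/q$, the optimal order is attained at a value of $\rho$ with $T_\epsilon(\rho)=0$. Then every $\theta_j$ equals one, $x_k=z_k$, and the algorithm uses no momentum. For $s>1+1/q$, such values of $\rho$ give only the exponent $q(s-1)$, and momentum lowers it to $qs/(q+1)$.

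\paragraph{A single order of smoothness.}
Because the constants in Theorem~\ref{Thm:Main} do not depend on $L$, we obtain the dependence of the complexity on the order.

\begin{corollary}\label{Cor:Order}
Let $r_0=0$, suppose that only $L_p$ is finite, where $p\ge1$, and put $\kappa=L_pR^{p+1}/\epsilon$. With constants depending only on $q$,
\[
1+\N(\epsilon)\asymp1+\min\Big\{\kappa^{\frac q{(q+1)p+1}},\ \ p^{-q}\kappa^{\frac q{p+1}}\Big\}.
\]
\end{corollary}

For $q=2$, the first term is the familiar $\kappa^{2/(3p+1)}$, now with absolute constants and without the logarithmic loss in the randomized lower bound of~\cite{Garg}. The second term takes over when the number of queries is smaller than about $p$.

\paragraph{Ball oracles.}
To discretize the exponential flow, the argument in~\cite[Appendix~B.1]{WWJ} needs a step from $x$ to $w$ with $\langle\nabla f(w),x-w\rangle\ge r_0\|\nabla f(w)\|_*$ for a fixed $r_0>0$. Minimizing $f$ over $B(x,r_0)$ is such a step. It turns out to support a faster rate than the exponential one.

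\begin{corollary}\label{Cor:Ball}
Suppose that only $L_0=G$ is finite, $0<r_0\le R/2$, and $\epsilon\le Gr_0^2/R$. With constants depending only on $q$,
\[
1+\N(\epsilon)\asymp\min\left\{\Big(\frac R{r_0}\log\frac{GR}\epsilon\Big)^{\frac q{q+1}},\ \Big(\frac R{r_0}\Big)^q\right\}.
\]
For $q=2$, this number of queries suffices even if the oracle returns only a minimizer of $f$ over $B(x,r_0)$ and the gradient there. With that oracle, any prescribed number $K\le6R^2/r_0^2$ of queries gives
\begin{equation}\label{Eq:Super}
f(y_K)-f(x^*)\le\tfrac32\,GR\cdot2^{-r_0K^{3/2}/(5R)} .
\end{equation}
\end{corollary}

For $q=2$, the upper bound $(R/r_0)^2$ is the known finite termination of the unaccelerated ball iteration~\cite{Broximal}.

\section{Discussion}
\label{Sec:Discussion}

We have shown that the freedom to dilate time in the Bregman Lagrangian is limited in discrete time by one quantity, the reach of a query. For every sequence of Lipschitz bounds in $\ell_q$ with $2\le q<\infty$, a discretization of the same flow is optimal up to a constant, provided its clock runs as fast as the reach allows. The accelerated rates for different orders of smoothness are different values of one formula, and that formula continues past the polynomial rates.

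Several restrictions should be kept in mind. First, we count queries. The degree of the polynomial models can grow with the accuracy, and we make no claim about the cost of solving~\eqref{Eq:TR}. Second, the oracle supplies derivatives of every order that the class controls. Oracles of lower order lead to a different problem, in which convexity itself gives information about higher derivatives~\cite{Superfast}. Third, the lower bound needs a large dimension, and the algorithm needs to know the class.

It would be interesting to find the corresponding formula for uniformly convex objectives, where the distance to the minimizer shrinks along with the error. Another question is whether one sequential method can be optimal for all sequences $L$ without knowing $L$.

\appendix

\section{Proofs of results}
\label{App}

\subsection{Proof of Theorem~\ref{Thm:Main}}
\label{App:Main}

Write $\Lambda=\Lambda(\epsilon)$. For the lower bound, let $c_q=1/((2\Gamma)^q+2)$, and let $N$ be an integer with $1\le N\le c_q\Lambda$. For $\rho=R/(2\Gamma N^{1/q})$, the definition of $\Lambda$ gives $T_\epsilon(\rho)\ge\Lambda-(2\Gamma)^qN\ge2N$. Theorem~\ref{Thm:Lower} with $\bar R=4R$ then shows that $\N(\epsilon)\ge N$.

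For the upper bound, assume $\Lambda<\infty$ and put $\rho_*=R(\Lambda+1)^{-1/q}$. There is a $\rho'$ at which both terms in~\eqref{Eq:Lambda} are at most $\Lambda+1$. Then $\rho'\ge\rho_*$, so $T_\epsilon(\rho_*)\le\Lambda+1$. We run the algorithm of Section~\ref{Sec:Alg} with
\[
h(x)=\frac{2^{q-2}}q\|x\|^q,\qquad z_0=0,\qquad\rho=\frac{\rho_*}9,\qquad\eta_0=\frac\epsilon{8\rho},\qquad n_j=\left\lfloor\frac{\rho_*}{r(2^j\epsilon/\rho_*)}\right\rfloor .
\]
The Bregman divergence of $|t|^q/q$ between $s$ and $t$ is at least $2^{2-q}|s-t|^q/q$~\cite[Lemma~4]{Nesterov08}. Summing over coordinates shows that $h$ satisfies~\eqref{Eq:UC}. Since $\theta_j\rho<r(2^j\epsilon/\rho_*)/9$, the remark after Lemma~\ref{Lem:Model} provides models on $B(x,\theta_j\rho)$ with error $2^j\epsilon/\rho_*=\frac89\eta_j$.

We have $4qD_h(x^*,0)/\rho^q\le18^q(\Lambda+1)$ and $\sum_jn_j\le\Lambda+1$. Theorem~\ref{Thm:Alg} therefore applies with $K=\lceil18^q(\Lambda+1)\rceil$, and gives error at most $\epsilon$ after $2K$ queries. It also gives $\|z_k-x^*\|\le2R$. Hence all $z_k$ and $u_k$ have norm at most $3R+R/9$, and so do their convex combinations $x_k,w_k,y_k$.\qed

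\paragraph{Remark.}
When $r_0=0$, higher derivatives can be replaced by batches of gradients. Interpolate $\nabla f$ by a polynomial of degree $\bar p-1$ on a small simplex grid at $x$. Since $L_{\bar p}<\infty$, this recovers $\nabla f(x),\dots,\nabla^{\bar p}f(x)$ to any accuracy as the grid shrinks, uniformly over the class. The unused tolerance $\eta_j/9$ absorbs the error. For fixed $L,R,\epsilon$ the grid has polynomially many points in $d$. Together with Theorem~\ref{Thm:Lower}, this shows that $\Lambda$ also governs the number of rounds needed by parallel first-order methods as $d\to\infty$.

\subsection{Proof of Theorem~\ref{Thm:Limit}}
\label{App:Limit}

By Theorem~\ref{Thm:Main}, $\beta$ is attainable if and only if $\Lambda(e^{-\beta_t})=O(t)$. Put $\eta(t)=t^{1/q}e^{-\beta_t}$. By~\eqref{Eq:Regular}, for large $t$,
\begin{equation}\label{Eq:EtaDot}
\tfrac12\dot\beta_t\le-\frac d{dt}\log\eta(t)\le\dot\beta_t,
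\end{equation}
so $\eta(t)$ decreases to zero.

\paragraph{Sufficiency.}
Choose $C\ge1$ and $t_*$ so that~\eqref{Eq:Regular} and the bound $\min\{1,\dot\beta_t\}\le Ct^{1/q}r(\eta(t))$ hold for $t\ge t_*$. Take $\epsilon=e^{-\beta_t}$ and $\rho=t^{-1/q}/(2C)$. Then $(R/\rho)^q=O(t)$, and the $j$-th term of $T_\epsilon(\rho)$ is at most $\lfloor\rho/r(2^j\eta(t))\rfloor$.

Since $r(\eta(t_*))>0$, all terms with $2^j\eta(t)>\eta(t_*)$ vanish once $t$ is large. For the other terms, define $s_j\in[t_*,t]$ by $\eta(s_j)=2^j\eta(t)$. The $j$-th term is at most
\[
\left\lfloor\frac1{2\min\{1,\dot\beta_{s_j}\}}\right\rfloor\le\frac1{\dot\beta_{s_j}} .
\]
For $j=0$ this is at most $t$. For $j\ge1$ there are two cases. If $s_{j-1}\ge2s_j$, then $1/\dot\beta_{s_j}\le s_j\le s_{j-1}-s_j$. Otherwise,~\eqref{Eq:Regular} and~\eqref{Eq:EtaDot} give $\log2\le D\dot\beta_{s_j}(s_{j-1}-s_j)$. In both cases $1/\dot\beta_{s_j}\le2D(s_{j-1}-s_j)$. Summing over $j$ gives $T_\epsilon(\rho)\le(1+2D)t$.

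\paragraph{Necessity.}
Suppose $\Lambda(e^{-\beta_s})<Cs$ for all large $s$, and put $c=\min\{1,RC^{-1/q}\}$. By the monotonicity of $T_\epsilon$, we have $T_\epsilon(\rho)\le Cs$ for $\epsilon=e^{-\beta_s}$ and $\rho=cs^{-1/q}$. Note that $\epsilon/\rho=\eta(s)/c$. Given a large $t$, choose $s=2t/c^2$. Then
\[
\log\frac{\eta(t)}{\eta(s)}\ \ge\ \frac12\int_t^{2t}\dot\beta+\frac12\int_{2t}^s\dot\beta\ \ge\ \frac{t\dot\beta_t}{2D}+\log\frac1c .
\]
Thus at least $t\dot\beta_t/(2D)$ indices $j$ satisfy $2^j\epsilon/\rho\le\eta(t)$. Each contributes at least $\lfloor\rho/r(\eta(t))\rfloor$ to $T_\epsilon(\rho)$. It follows that $\rho/r(\eta(t))\le1+O(1/\dot\beta_t)$, which is~\eqref{Eq:Limit}.

Finally, for $\beta_t=t$ we have $\log(1/\eta(t))\sim t$, and~\eqref{Eq:Limit} becomes~\eqref{Eq:Exp}.\qed

\subsection{Proof of Lemma~\ref{Lem:Model}}
\label{App:Model}

We continue the gradient from $x$ to $y$ by a chain of Taylor expansions of decreasing order.

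\paragraph{Choice of orders and lengths.}
By monotone convergence, there is a $\bar p$ with $L_{\bar p}<\infty$ such that
\[
e^2s\le\sum_{n=1}^{\bar p}\ \max_{n\le p\le\bar p}(\eta/L_p)^{1/p}.
\]
Let $n\mapsto\log\Pi_n$ be the least concave majorant on $[0,\bar p]$ of the point $(0,0)$ and the points $(p,\log(\eta/L_p))$ with $1\le p\le\bar p$ and $L_p<\infty$. Let $0=k_0<\dots<k_J=\bar p$ be its vertices. Then $\Pi_0=1$, and $\Pi_{k_l}=\eta/L_{k_l}$ for $l\ge1$. The ratios $\lambda_n=\Pi_n/\Pi_{n-1}$ are nonincreasing, and are constant for $k_{l-1}<n\le k_l$.

For $n\le p\le\bar p$ we have $(\eta/L_p)^{1/p}\le\Pi_p^{1/p}\le\Pi_n^{1/n}$. Carleman's inequality states that $\sum_n(\lambda_1\cdots\lambda_n)^{1/n}\le e\sum_n\lambda_n$. Hence the times
\[
t_l=\frac1e\sum_{k_l<n\le\bar p}\lambda_n
\]
satisfy $0=t_J<\dots<t_0$ and $s\le t_0$.

\paragraph{The model.}
Let $\|y-x\|\le s$, and put $v=(y-x)/t_0$ and $\varphi(t)=\nabla f(x+tv)$. Let $S_J$ be the Taylor polynomial of $\varphi$ at $0$ of degree $k_J-1$. For $l=J-1,\dots,1$, let $S_l$ be the Taylor polynomial of $S_{l+1}$ at $t_l$ of degree $k_l-1$. The value $S_1(t_0)$ is a linear combination of the vectors
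\[
t_0^i\varphi^{(i)}(0)=\nabla^{i+1}f(x)(y-x)^i,\qquad 0\le i<\bar p,
\]
with coefficients that depend only on the $k_l$ and $t_l$. Writing these coefficients as $c_{i+1}/i!$, we have $S_1(t_0)=\nabla m(y)$.

\paragraph{The error.}
For $1\le l\le J$, define
\[
E_{l,i}(t)=\frac{e^{-i}\Pi_i}\eta\,\big\|\varphi^{(i)}(t)-S_l^{(i)}(t)\big\|_*,\qquad
E_l(t)=\max\Big\{e^{-k_l},\ \max_{i<k_l}E_{l,i}(t)\Big\}.
\]
Since $\varphi^{(k_l-1)}$ is $L_{k_l}$-Lipschitz and $S_l^{(k_l)}=0$, we have $E_{l,k_l}\le e^{-k_l}$ almost everywhere.

We show by downward induction that $E_l(t_l)=e^{-k_l}$. This is clear for $l=J$. If it holds for $l$, then for $i<k_l$ and $t\ge t_l$,
\[
E_{l,i}(t)\ \le\ e^{-k_l}+\frac e{\lambda_{i+1}}\int_{t_l}^tE_{l,i+1}\ \le\ e^{-k_l}+\frac e{\lambda_{k_l}}\int_{t_l}^tE_l .
\]
The same bound therefore holds for $E_l(t)$. Since $e(t_{l-1}-t_l)/\lambda_{k_l}=k_l-k_{l-1}$, Gr\"onwall's inequality gives $E_l(t_{l-1})\le e^{-k_{l-1}}$. For $l\ge2$, the derivatives of $S_{l-1}$ and $S_l$ of order less than $k_{l-1}$ agree at $t_{l-1}$, so the claim holds for $l-1$. For $l=1$ we obtain $E_1(t_0)\le1$, and hence $\|\nabla f(y)-\nabla m(y)\|_*\le\eta$.\qed

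\subsection{Proof of Theorem~\ref{Thm:Lower}}
\label{App:Lower}

We begin with two lemmas. In both, $(a_k)_{k\ge1}$ is a positive summable sequence such that
\begin{equation}\label{Eq:Widths}
k^{1-1/q}a_k\ \text{ is nonincreasing in }k.
\end{equation}
The first lemma modifies the classical infinite convolution of uniform distributions~\cite[Section~1.3]{Hormander}.

\begin{lemma}\label{Lem:CDF}
There are a constant $B\ge1$, depending only on $q$, and a random variable $\xi$ with $|\xi|\le B\sum_ka_k$, whose distribution function $\Phi$ is infinitely differentiable and satisfies
\begin{equation}\label{Eq:CDF}
|\Phi^{(k)}|\le a_k^{-k}(1-\Phi)^{1-k/q}\quad(1\le k<q),\qquad\quad|\Phi^{(k)}|\le a_k^{-k}\quad(k\ge q).
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth nonincreasing function $\chi$ equal to one on $(-\infty,-1]$ and zero on $[1,\infty)$, and let $Q=\lceil q\rceil$. There is a constant $B_0$ such that, for $1\le k<q$,
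\[
|(\chi^Q)^{(k)}|\le B_0^k\chi^{Q-k}\le B_0^k(\chi^Q)^{1-k/q}.
\]
Let $\xi_0$ satisfy $\Pr(\xi_0>t)=\chi(t/(B_0a_1))^Q$. Put $\xi=\xi_0+\sum_ka_kU_k$, where the $U_k$ are uniform on $[-1,1]$ and all variables are independent. The bound on $|\xi|$ holds with $B=B_0+1$.

The distribution function of $\xi_0$ satisfies the first inequality in~\eqref{Eq:CDF}, because $a_1\ge a_k$. By Jensen's inequality for the concave function $u^{1-k/q}$, so does $\Phi$. For the second inequality, note that the derivative of $\mathbb E\Psi(t-aU)$ is $(\Psi(t+a)-\Psi(t-a))/(2a)$, which is bounded by $\|\Psi\|_\infty/a$. Applying this $k$ times gives $|\Phi^{(k)}|\le(a_1\cdots a_k)^{-1}\le a_k^{-k}$.
\end{proof}

The second lemma bounds the derivatives of a product, independently of the number of factors.

\begin{lemma}\label{Lem:Product}
Let $\Phi_1,\dots,\Phi_N$ be smooth distribution functions satisfying~\eqref{Eq:CDF}. For all $t,v\in\R^N$ with $\|v\|\le1$, and all $m\ge1$,
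\[
\left|\,\frac{d^m}{d\tau^m}\Big|_{\tau=0}\ \prod_{i=1}^N\Phi_i(t_i+\tau v_i)\right|\le\Big(\frac{2e^2}{a_m}\Big)^m .
\]
\end{lemma}

\begin{proof}
Put $u_i=1-\Phi_i(t_i)$ and $y_i=m|v_i|^q$, so that $\sum_iy_i\le m$. Let $1\le k\le m$. By~\eqref{Eq:Widths}, $a_k\ge(m/k)^{1-1/q}a_m$. Together with $k!\ge(k/e)^k$, this gives
\[
\frac{|v_i|^k}{k!\,a_k^k}\le\Big(\frac e{ma_m}\Big)^k\Big(\frac{y_i}k\Big)^{k/q}.
\]
If $k<q$, then $u_i^{1-k/q}(y_i/k)^{k/q}\le u_i+y_i$. If $k\ge q$, then $(y_i/k)^{k/q}$ is at most $y_i$ when $y_i\le k$, and at most $y_i^k/k!$ when $y_i>k$. In every case,
\[
\frac{|v_i|^k\,|\Phi_i^{(k)}(t_i)|}{k!}\le\Big(\frac{2e}{ma_m}\Big)^k\,2^{-k}\,(u_i+e^{y_i}-1).
\]
By the Leibniz rule, the absolute value of the derivative is at most
\begin{align*}
m!\sum_{k_1+\dots+k_N=m}\ \prod_i\frac{|v_i|^{k_i}|\Phi_i^{(k_i)}(t_i)|}{k_i!}
&\le m!\Big(\frac{2e}{ma_m}\Big)^m\prod_i\Big(1-u_i+\sum_{k\ge1}2^{-k}(u_i+e^{y_i}-1)\Big)\\
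&=m!\Big(\frac{2e}{ma_m}\Big)^m\prod_ie^{y_i}\ \le\ \Big(\frac{2e^2}{a_m}\Big)^m .\qedhere
\end{align*}
\end{proof}

We now construct the function~\eqref{Eq:Hard}. The constants are
\[
C_1=48qB,\qquad M=16e^6C_1,\qquad\Gamma=4(C_1M+2).
\]

\paragraph{Levels.}
Let $\eta_j=2^j\epsilon/\rho$. The terms of $T_\epsilon(\rho)$ are nonincreasing, so those of even index sum to at least $N$. We can therefore choose positive integers $n_0,\dots,n_J$ with sum $N$ and $r(\eta_{2j})\le\rho/n_j$. In particular, $\eta_{2J}<L_0$. Put
\[
\sigma_j=r(\eta_{2j})+\rho/N .
\]
These numbers are nondecreasing, and $r_0+\rho/N\le\sigma_j\le2\rho/n_j$. Level $j$ will have $n_j$ pieces of slope $\eta_j$. We smooth them as though their slope were $\eta_{2j}$, so that the contributions of the levels to each derivative form a geometric series.

\paragraph{Widths.}
Fix $j$, and let $\alpha_p=\sup_{k\ge p}(\eta_{2j}/L_k)^{1/k}$, so that $\sum_{p\ge1}\alpha_p\le\sigma_j$. Define $c_1=3\sigma_j$ and $c_{p+1}=2^{-p}\sigma_j+2\alpha_p$ for $p\ge1$. This sequence is positive and nonincreasing, its sum is at most $6\sigma_j$, and
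\begin{equation}\label{Eq:cLower}
c_{p+1}^{\,p+1}\ge2^{-p}\sigma_j(2\alpha_p)^p\ge\frac{\sigma_j\eta_{2j}}{L_p}.
\end{equation}
To arrange~\eqref{Eq:Widths}, set
\[
a_{j,k}=M\,k^{-1+1/q}\,\sup_{l\ge k}\,l^{1-1/q}c_l\ \ge\ Mc_k .
\]
If $2^i\le l<2^{i+1}$, then $l^{1-1/q}c_l\le2\cdot2^{i(1-1/q)}c_{2^i}$. Hence
\[
\sum_ka_{j,k}\le2M\sum_{i\ge0}2^{i(1-1/q)}c_{2^i}\sum_{k<2^{i+1}}k^{-1+1/q}\le4qM\sum_{i\ge0}2^ic_{2^i}\le8qM\sum_kc_k\le48qM\sigma_j .
\]
Each $a_{j,k}$ is nondecreasing in $j$. Applied to $(a_{j,k})_k$, Lemma~\ref{Lem:CDF} gives a random variable bounded in absolute value by $s_j=C_1M\sigma_j$.

\paragraph{The pieces.}
Assign $n_j$ of the $N$ coordinates to level $j$. If $i$ is the $l$-th coordinate of level $j$, write $j(i)=j$, let $\xi_i$ be an independent copy of the variable just constructed, and set
\[
g_i=\eta_j,\qquad\omega_i=\Gamma\rho\Big(1+\frac{l-1/2}{n_j}\Big),\qquad I_i=2^j\Gamma\epsilon\cdot\Big(1+\frac{l-1}{n_j},\ 1+\frac l{n_j}\Big).
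\]
The open intervals $I_i$ are disjoint and lie above $\Gamma\epsilon>\epsilon$. Number the coordinates so that $I_1>I_2>\dots>I_N$. Since $2\sigma_j+s_j=\Gamma\sigma_j/4\le\Gamma\rho/(2n_j)$,
\begin{equation}\label{Eq:Window}
|x_i|<2\sigma_{j(i)}\quad\Longrightarrow\quad g_i(\omega_i-x_i+\xi_i)\in I_i .
\end{equation}

Define $F$ by~\eqref{Eq:Hard}, and let $F_i$ be the same expectation with only the first $i$ pieces. The function $F$ is convex and nonnegative. It vanishes at $(2\Gamma\rho,\dots,2\Gamma\rho)$, which has norm at most $R$. By~\eqref{Eq:Window},
\begin{align}
F(x)&=F_i(x)&&\text{if }|x_l|<2\sigma_{j(l)}\text{ for all }l\ge i,\label{Eq:Hide}\\
F(x)&>\epsilon&&\text{if }|x_N|<2\sigma_{j(N)}.\label{Eq:Gap}
\end{align}

\paragraph{Smoothness.}
The function $F$ is Lipschitz with constant $\eta_J<L_0$. Let $\Phi_i$ be the distribution function of $\xi_i$. By independence,
\[
F(x)=\int_0^\infty\Big(1-\prod_{i=1}^N\Phi_i\big(t/g_i+x_i-\omega_i\big)\Big)\,dt,
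\]
so $F$ is infinitely differentiable.

Fix $x$, a unit vector $v$, and $p\ge1$ with $L_p<\infty$. Put $m=p+1$ and $\bar t=\max_ig_i(\omega_i-x_i-s_{j(i)})$. For $t<\bar t$, the product vanishes in a neighborhood of $x$. For $t>\bar t+2\eta_js_j$, every factor of level at most $j$ equals one in a neighborhood of $x$. We may therefore restrict the integral of the derivative to the intervals
\[
\bar t+2\eta_{j-1}s_{j-1}<t\le\bar t+2\eta_js_j,\qquad0\le j\le J,
\]
where $\eta_{-1}s_{-1}=0$. On the $j$-th interval, only factors of level at least $j$ remain. They all satisfy~\eqref{Eq:CDF} for the sequence $(a_{j,k})_k$. By Lemma~\ref{Lem:Product} and~\eqref{Eq:cLower},
\[
|\nabla^mF(x)v^m|\le\sum_{j=0}^J2\eta_js_j\Big(\frac{2e^2}{a_{j,m}}\Big)^m
\le2C_1M\Big(\frac{2e^2}M\Big)^mL_p\sum_{j=0}^J\frac{\eta_j}{\eta_{2j}}
\le4C_1M\Big(\frac{2e^2}M\Big)^mL_p .
\]
By polarization, the norm of a symmetric $m$-linear form is at most $m^m/m!\le e^m$ times its supremum on the diagonal. Since $m\ge2$ and $M\ge2e^3$, we conclude that
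\[
\|\nabla^{p+1}F(x)\|\le4C_1M\Big(\frac{2e^3}M\Big)^2L_p=L_p .
\]
Thus $F\in\F_N(L,R)$.

\paragraph{Hiding the coordinates.}
The last step follows the standard argument for parallel lower bounds~\cite{Nemirovski94,DG}. Choose disjoint blocks $B_1,\dots,B_N$ of $n=\lfloor d/N\rfloor$ coordinates of $\R^d$, and independent uniform signs $\zeta_l$. Define $P\colon\R^d\to\R^N$ by
\[
(Px)_i=n^{-1+1/q}\sum_{l\in B_i}\zeta_lx_l .
\]
By H\"older's inequality, $\|Px\|\le\|x\|$. Every $w\in\R^N$ has a preimage of the same norm, with entries $\zeta_ln^{-1/q}w_i$ on $B_i$ and zero elsewhere. Hence $f=F\circ P$ belongs to $\F_d(L,R)$, and its minimum is zero.

For a fixed $x$ with $\|x\|\le\bar R$, we have $\sum_{l\in B_i}x_l^2\le n^{1-2/q}\bar R^2$. Hoeffding's inequality gives
\[
\Pr\big(|(Px)_i|>\rho/N\big)\le2\exp\Big(-\frac{n\rho^2}{2N^2\bar R^2}\Big).
\]
Run the algorithm against the modified oracle that answers round $i$ using $F_i\circ P$, and regard the output as a query in round $N$. In this run, the queries of round $i$ are independent of the signs in $B_i,\dots,B_N$. By a union bound, outside an event of probability at most
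\[
2N^2\exp\Big(\sqrt d-\frac{n\rho^2}{2N^2\bar R^2}\Big),
\]
every query $x$ of every round $i$ satisfies $|(Px)_l|\le\rho/N$ for all $l\ge i$. This probability is less than $1/10$ for large $d$.

Outside that event, every $x'\in B(x,r_0)$ satisfies $|(Px')_l|\le r_0+\rho/N\le\sigma_{j(l)}$ for $l\ge i$. By~\eqref{Eq:Hide}, $f$ and $F_i\circ P$ agree on a neighborhood of $B(x,r_0)$. The modified run then coincides with the true run, and its output has $f(y)>\epsilon$ by~\eqref{Eq:Gap}. Averaging over the signs gives one function $f$ on which the algorithm fails with probability at least $9/10$.\qed

\subsection{Proofs of Corollaries~\ref{Cor:Gevrey}--\ref{Cor:Ball}}
\label{App:Examples}

The three computations share a pattern. Suppose that $T_\epsilon(\rho)=0$ for $\rho<\rho_1$. Suppose also that, for an increasing power function $\psi$, we have $T_\epsilon\le C\psi$ throughout and $T_\epsilon(\rho)\ge\psi(\rho)/C$ for $\rho\ge C\rho_1$. Separating the cases $\rho<C\rho_1$ and $\rho\ge C\rho_1$ in~\eqref{Eq:Lambda} gives
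\begin{equation}\label{Eq:Pattern}
\Lambda(\epsilon)\asymp\min\big\{(R/\rho_1)^q,\ (R/\rho_2)^q\big\},\qquad\text{where }(R/\rho_2)^q=\psi(\rho_2).
\end{equation}
The constants depend only on $C$ and $q$. In each case we then apply Theorem~\ref{Thm:Main}.

\begin{proof}[Proof of Corollary~\ref{Cor:Gevrey}]
Let $\eta=Ge^{-u}$ with $u>0$. Since $p/e\le(p!)^{1/p}\le p$,
\[
\sup_{p\ge n}(\eta/L_p)^{1/p}\asymp\sup_{p\ge n}e^{-u/p}p^{-s}\asymp\max\{n,u\}^{-s}.
\]
Summing over $n$ gives $r(\eta)\asymp(1+u)^{1-s}$.

Let $\ell=\log(1/\epsilon)$ be large, and first take $\ell^{-s}\le\rho\le1$. The number of indices $j$ with $2^j\epsilon/\rho<G$ is of order $\ell$. The reach is $\Omega(\ell^{1-s})$ at all of them, and $O(\ell^{1-s})$ at half of them. On this range, the pattern therefore holds with $\rho_1\asymp\ell^{1-s}$ and $\psi(\rho)=\rho\ell^s$. Both $\rho_1$ and $\rho_2\asymp\ell^{-s/(q+1)}$ lie in the range. Values of $\rho$ outside the range do not improve the infimum: smaller ones have $(R/\rho)^q=\Omega(\ell^{qs})$, and larger ones have $T_\epsilon(\rho)\ge T_\epsilon(1)=\Omega(\ell^s)$. The result follows from~\eqref{Eq:Pattern}.
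\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Order}]
Here $r(\eta)=p(\eta/L_p)^{1/p}$, so
\[
T_\epsilon(\rho)=\sum_{j\ge0}\lfloor2^{-j/p}X\rfloor,\qquad X=\frac1p\,\kappa^{1/p}\Big(\frac\rho R\Big)^{(p+1)/p}.
\]
The sum is zero if $X<1$. It is always at most $2pX$, because $1-2^{-1/p}\ge1/(2p)$. If $X\ge2$, its first $p$ terms add up to at least $pX/4$. The pattern holds with $\psi=pX$, $C=4$, and $\rho_1$ defined by $X=1$. Finally,
\[
(R/\rho_1)^q=(\kappa/p^p)^{\frac q{p+1}}\asymp p^{-q}\kappa^{\frac q{p+1}},\qquad(R/\rho_2)^q=\kappa^{\frac q{(q+1)p+1}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Ball}]
Let $\ell=\log(GR/\epsilon)$, so that $\ell\ge2\log(R/r_0)>1$. We have $T_\epsilon(\rho)=0$ for $\rho<r_0$, and otherwise
\[
T_\epsilon(\rho)=\lfloor\rho/r_0\rfloor\,\lceil\log_2(G\rho/\epsilon)\rceil .
\]
This is $\Omega(\ell\rho/r_0)$ for $\rho\ge r_0$,  and $O(\ell\rho/r_0)$ for $\rho\le R$. Take $\rho_1=r_0$ and $\psi(\rho)=\ell\rho/r_0$. The upper bound on $T_\epsilon$ is needed only at $\rho_2\le R$, so~\eqref{Eq:Pattern} gives the first claim.

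Now let $q=2$ and $h=\frac12\|\cdot\|^2$, and consider the weaker oracle. Put
\[
\theta=\frac{r_0}R\sqrt{\frac K6}\le1,\qquad\rho=\frac{r_0}\theta,\qquad y_0=z_0=0,\qquad A_0=\frac RG .
\]
At step $k$, let $w_k$ minimize $f$ on the ball of radius $r_0$ around $(1-\theta)y_k+\theta z_k$, and let $g=\nabla f(w_k)$. If $g=0$, return $w_k$. Otherwise $w_k=(1-\theta)y_k+\theta u_k$ with $u_k=z_k-\rho g/\|g\|$, and we apply~\eqref{Eq:Alg} with $a_k=\min\{\theta A_k,\ \rho/\|g\|\}$.

Since $a_k\le\theta A_{k+1}$, inequality~\eqref{Eq:Couple} still holds. Expanding squares gives
\[
\E_{k+1}-\E_k\le\tfrac12\|u_k-z_{k+1}\|^2-\tfrac12\|u_k-z_k\|^2=\tfrac12(\rho-a_k\|g\|)^2-\tfrac12\rho^2\le0 .
\]
As $\E_0\le\frac32R^2$, at most $3R^2/\rho^2=K/2$ steps have $a_k=\rho/\|g\|$. Every other step multiplies $A_k$ by $1+\theta\ge2^\theta$. Hence
\[
f(y_K)-f(x^*)\le\E_0/A_K\le\tfrac32GR\cdot2^{-\theta K/2},
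\]
which implies~\eqref{Eq:Super}.

If the target accuracy calls for $K>6R^2/r_0^2$, we iterate the oracle directly instead. A call at $x$ that does not return a global minimizer gives $w=x-r_0g/\|g\|$ with $\langle g,w-x^*\rangle\ge0$. Then $\|w-x^*\|^2\le\|x-x^*\|^2-r_0^2$, so at most $R^2/r_0^2+1$ calls are made.
\end{proof}

\end{document}
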